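\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gr}[1]{\|#1\|_{\mathrm{gr}}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Attribute-Efficient Learning of Halfspaces with Malicious Noise in Linear Memory: The Sample Complexity Is Quartic in the Sparsity}
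\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study learning of $s$-sparse halfspaces in $\R^d$ under malicious noise by algorithms that, like stochastic gradient descent, read the data once and use memory nearly linear in $d$. Shen and Zhang gave a batch algorithm with sample complexity $\tO(s^2/\epsilon)$ at noise rate $\Omega(\epsilon)$, and asked whether an algorithm of this lighter kind can do comparably well. We prove that it cannot, and we determine the correct exponent. For every $\gamma>0$, if $d$ exceeds a sufficiently large power of $s$, then any one-pass learner with $d\cdot s^{\gamma/5000}$ bits of memory needs $s^{4-\gamma}/\epsilon$ examples. The bound is unconditional. It holds for Gaussian instances and i.i.d.\ corruptions, at a noise rate that is an arbitrarily small constant multiple of $\epsilon$. In the same setting we give a polynomial-time one-pass learner with $\tO(d)$ bits and $\tO(s^4/\epsilon)$ examples. The main technique is a mean-field approximation of the likelihood ratio of a memory state, which remains valid when the memory exceeds the dimension.
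\end{abstract}

\section{Introduction}

Learning a halfspace from corrupted data is one of the oldest problems in learning theory. In the malicious noise model \cite{Val85,KL93}, each example is replaced with probability $\eta$ by an arbitrary instance with an arbitrary label. When the target depends on only $s$ of the $d$ attributes, one also wants attribute efficiency, meaning a sample size polynomial in $s$ and $\log d$ \cite{Lit88}. Shen and Zhang \cite{SZ21} showed that the two goals are compatible. Under isotropic log-concave distributions, their polynomial-time algorithm reaches error $\epsilon$ at noise rate $\Omega(\epsilon)$ from $\tO(s^2/\epsilon)$ examples.\footnote{The notation $\tO$ hides factors polylogarithmic in $d/\epsilon$.}

That algorithm stores $\tO(s^2)$ examples and solves semidefinite programs over $d\times d$ matrices. Yet attribute efficiency matters most when $d$ is very large, and the methods used at that scale keep a few vectors and discard each example after an update. Shen and Zhang therefore asked whether an algorithm of stochastic gradient type, such as the perceptron of \cite{DKM05}, can have comparable statistical guarantees. This involves two questions: 1) can a one-pass learner with near-linear memory be both attribute-efficient and tolerant of corrupted instances; and 2) if so, how many examples does it need?

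We settle both for Gaussian instances and i.i.d.\ corruptions. Such learners exist, and their sample complexity grows as the \emph{fourth} power of the sparsity. The lower bound carries over to the more general distributions and the stronger adversary of \cite{SZ21}.

\subsection{Main results}

Precise statements appear as Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\begin{theorem}[Informal]
Suppose that instances are Gaussian, corrupted examples are i.i.d., $\eta$ is a small constant multiple of $\epsilon$, and $d$ exceeds a large power of $s$. Then every one-pass learner of $s$-sparse halfspaces with $d\cdot s^{o(1)}$ bits of memory needs nearly $s^4/\epsilon$ examples. A polynomial-time one-pass learner with $\tO(d)$ bits succeeds with $\tO(s^4/\epsilon)$ examples.
\end{theorem}

The lower bound restricts neither the running time nor the form of the update. It covers online gradient and mirror descent with any loss, regularizer, momentum or clipping rule, as well as sketches and small minibatches, as long as they fit in the stated memory. It also holds for robust sparse mean estimation (Corollary~\ref{cor:mean}).

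The exponent has a simple explanation. The adversary can make each attribute look irrelevant on its own. It cannot avoid correlations of order $1/s$ between relevant attributes, and these become visible after $s^2$ examples. With $d$ bits, one can store $s^2$ examples on a $1/s^2$ fraction of the attributes. That fraction contains two relevant attributes with probability about $1/s^2$, so about $s^2$ attempts are needed. We prove that no other use of the memory is substantially better.

\subsection{Related works}

Noise tolerance $\Omega(\epsilon)$ for halfspaces is due to \cite{ABL17}. Attribute-efficient algorithms appear in \cite{SZ21} and, under a margin condition, in \cite{ZS25}; they work in batch. For robust sparse mean estimation, there is evidence that polynomial time requires $s^2$ samples \cite{DKS17,BB20}. The streaming estimator of \cite{DKPP22} handles i.i.d.\ contamination with $\tO(d)$ memory and $\tO(d^2)$ samples. It is not attribute-efficient, but it shows that our lower bound needs $d$ to be much larger than $s$.

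Memory lower bounds for sparse problems go back to \cite{Sha14,SD15}. The closest recent one is due to Garg, Hastings, Pabbaraju and Sharan \cite{GHPS26}: detecting a sparse principal component with $M$ bits and $n$ samples requires $Mn=\Omega(d^{0.99}/s)$. This is vacuous for $M\ge d$. Dagan and Shamir \cite{DS18} obtain stronger tradeoffs for finding one correlated pair, when the correlation is polynomially small in $d$. Brown, Bun and Smith \cite{BBS22} prove superlinear bounds for agnostic learning of sparse classes near the minimal sample size. The methods of \cite{Raz18,GRT18} give superlinear bounds for parity-like problems, and \cite{MST26} treats Gaussian problems that include robust mean testing. To our knowledge, no earlier result separates near-linear memory from the batch bound $s^2$ for the problems studied here.

Our algorithm uses the sparse filter of \cite{DKKPS19} and the soft localization of \cite{DKS18}; its new part is the search for the support. Our hard instances cancel a moment along a hidden direction, as in \cite{DKS17}. The proof also draws on pinning and low-entropy decompositions of measures \cite{Mon08,RT12,Aus20}, on truncated likelihood ratios \cite{BHKKMP19}, and on analytic continuation from Taylor coefficients \cite{Bar16}.

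\paragraph{Roadmap.}
Section~\ref{sec:prelim} defines the model and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:main} states the guarantees and explains the lower bound. Section~\ref{sec:concl} concludes. The remaining proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

The target is an $s$-sparse unit vector $w^*\in\R^d$.

\begin{assumption}\label{as:x}
A clean example is $(x,\operatorname{sign}(w^*\cdot x))$ with $x\sim N(0,I_d)$.
\end{assumption}
\begin{assumption}\label{as:y}
The examples are independent. Each is clean with probability $1-\eta$, and otherwise comes from an arbitrary fixed distribution, which may depend on $w^*$.
\end{assumption}

The error of a hypothesis is its probability of misclassifying a clean example. A \emph{one-pass learner with $M$ bits} has a state $\sigma_t\in\{0,1\}^M$, which is an arbitrary randomized function of $t$, $\sigma_{t-1}$ and the $t$-th example. Its final state determines a hypothesis, which need not be a halfspace. The learner \emph{succeeds} if, for every target and every corruption distribution, it has error at most $\epsilon$ with probability at least $2/3$. It sees all labels, so the lower bound also applies to the number of instances read by an active learner.

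A real variable $\mu$ is \emph{$B$-subgaussian} if $\E e^{u\mu}\le e^{B^2u^2/2}$ for all $u$; in particular it is centered. For a unit vector $w$, let $N_w(\mu,\tau)$ be the law of a vector $z$ such that $w\cdot z$ is distributed as $\mu+N(0,\tau^2)$ and the component orthogonal to $w$ is an independent standard Gaussian. Inequalities between measures hold setwise. Hard thresholding $\mathcal H_s$ keeps the $s$ entries of largest magnitude. Logarithms are natural.

\section{Main Algorithm}\label{sec:alg}

\subsection{Overview}

We work with signed examples $\zeta=yx$, whose clean mean is $\sqrt{2/\pi}\,w^*$. Algorithm~\ref{alg} estimates this mean to constant accuracy when $\eta$ is at most a small absolute constant $\eta_0$. Localization then gives error $\epsilon$.

The algorithm looks for a set $J$ of $\operatorname{poly}(s)$ attributes that carries most of $w^*$. It first removes enough outliers to make correlated pairs of attributes rare. It then finds a few such pairs by random sampling, and explores their neighborhoods.

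\subsection{Tests and filters}

The \emph{single features} are $\zeta_j$ and $\zeta_j^2-1$, and the \emph{pairs} are $\zeta_i\zeta_j$ with $i<j$. We maintain a weight $\mathsf q(\zeta)\in[0,1]$, initially the indicator of $\|\zeta\|_\infty\le C\sqrt{\log (d/\eta_0)}$. For a feature $f$, let $\Theta(f)=\E[\mathsf qf]$ under the corrupted distribution.

To \emph{test a family of features at scale $\theta$}, read $\tO(\theta^{-2})$ examples. Store only their weights and the attributes occurring in the family, to logarithmic precision. Estimate each $\Theta(f)$ within $\theta/4$, one feature at a time, and \emph{report} $f$ if the estimate has magnitude at least $3\theta/4$. Every feature with $|\Theta|\ge\theta$ is reported, and none with $|\Theta|<\theta/2$.

To \emph{filter} by a combination $p$ of $O(s^2)$ features with a unit coefficient vector, replace $\mathsf q$ by $\mathsf q\cdot(1-|p|/L)$. Here $L=\tO(s)$ bounds $|p|$ wherever $\mathsf q>0$. The weight is stored as a list of filters. We fix a partition of $[d]$ into $s^2$ \emph{blocks} of nearly equal size, and set $V=Cs^6\log(d/\epsilon)$. A random set of \emph{rate} $\pi$ contains each attribute independently with probability $\pi$.

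\begin{algorithm}[t]
\caption{Constant-accuracy learning in near-linear memory}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Cleaning.} Test all single features at scale $\eta_0/s$. Test the pairs inside a fresh random set of rate $s^{-2}$ at scale $1/(4s)$. If a test at scale $\theta$ reports $\lceil100/\theta^2\rceil$ features, filter by their signed, normalized sum and repeat this step. Otherwise let $J$ be the attributes of the reported single features.
\STATE \textbf{Hubs.} Draw a set $I$ of rate $s^{-2}$. For each block, test the pairs between it and $I$ at scale $1/(2s)$, and add to $J$ its attributes that lie in more than $2V$ reported pairs. Call the result $J_0$. Steps 3 and 4 ignore pairs that meet $J_0$.
\STATE \textbf{Seeds.} For each $\theta=2^u/s\le1$ with $u=0,1,\dots$, repeat $\tO(s^2)$ times: test at scale $\theta$ the pairs inside a fresh random set of rate $\theta^2$, and add the reported endpoints to $J$.
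\STATE \textbf{Growth.} Repeat $\lceil\log_2s\rceil$ times: for each block, test the pairs between it and $J$ at scale $1/s$, and add the reported endpoints to $J$.
\STATE \textbf{Estimation.} Estimate all features inside $J$ within $\eta_0/s$. If the $4s^2$ largest estimates have Euclidean norm at least $6$, filter by the unit combination proportional to them and repeat this step.
\RETURN $\mathcal H_s(\hat m)/\|\mathcal H_s(\hat m)\|_2$, where $\hat m$ is the last estimate of $(\Theta(\zeta_j))_{j\in J}$.
\end{algorithmic}
\end{algorithm}

\section{Performance Guarantee and Lower Bound}\label{sec:main}

\begin{theorem}\label{thm:upper}
There is an absolute constant $c>0$ such that, under Assumptions~\ref{as:x} and~\ref{as:y} with $\eta\le c\epsilon$, a polynomial-time one-pass learner succeeds with $\tO(s^4/\epsilon)$ examples and $\tO(d+s^{16})$ bits.
\end{theorem}

The proof is in Appendix~\ref{app:alg}. Our main theorem is the converse.

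\begin{theorem}\label{thm:lower}
For all $\gamma,\lambda\in(0,1)$ there is a constant $C$ with the following property. Let $s\ge C$, $d\ge s^C$, $\epsilon\le1/20$ and $\eta=\lambda\epsilon$. Under Assumptions~\ref{as:x} and~\ref{as:y}, every successful one-pass learner with at most $d\,s^{\gamma/5000}$ bits reads at least $s^{4-\gamma}/\epsilon$ examples.
\end{theorem}

It follows from a statement that applies to every centered signal along a sparse direction.

\begin{theorem}\label{thm:detect}
For all $\gamma,\tau\in(0,1)$ and $B\ge1$ there is a constant $C$ with the following property. Let $s\ge C$, $d\ge s^C$ and $n\le s^{4-\gamma}$. Let $w$ be uniform among the vectors with $s$ nonzero entries, each $\pm1/\sqrt s$. For every $B$-subgaussian $\mu$ there are distributions
\[
P_{\mu,w}\ \ge\ (1-2s^{-1/4})\,N_w(\mu,\tau)
\]
such that the following holds for all $B$-subgaussian $\mu_1,\dots,\mu_n$ and every one-pass algorithm with $M\le d\,s^{\gamma/2000}$ bits. The laws of its final state under $N(0,I_d)^{\otimes n}$ and under $\E_w\bigotimes_tP_{\mu_t,w}$ are within total variation distance $1/100$.
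\end{theorem}

\begin{corollary}\label{cor:mean}
Fix $\gamma,\eta\in(0,1)$ and $A>0$. For $s\ge C$, $d\ge s^C$ and $M\le d\,s^{\gamma/2000}$, where $C=C(\gamma,\eta,A)$, estimating the $s$-sparse mean of $N(m,I_d)$ to $\ell_2$-error $A$ in one pass, under Huber contamination of rate $\eta$, requires $s^{4-\gamma}$ samples.
\end{corollary}
\begin{proof}
Take $\tau=1/2$. Let $\mu\sim N(3A,3/4)$ with probability $1-\eta/2$, and otherwise let $\mu$ be the constant that makes it centered. Then $P_{\mu,w}\ge(1-\eta)N(3Aw,I_d)$, so an estimator would distinguish it from $N(0,I_d)$.
\end{proof}

\subsection{From detection to halfspaces}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Fix $H$ large, then $\vartheta$ small, then $\tau$ small, all depending only on $\lambda$. For each threshold $h$ we choose a mass $m(h)$ and a centered variable $\mu_h$ such that $m(h)$ times the density of $\mu_h+N(0,\tau^2)$ is at least $\varphi$ on $[h,\infty)$.
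\begin{itemize}
\item For $h\le-H$, take $m(h)=1$ and $\mu_h\sim N(0,1-\tau^2)$.
\item For $h\ge H$, take $m(h)=\sqrt2e^{-h^2/4}$ and $\mu_h\sim N(0,2-\tau^2)$.
\item For $|h|<H$, restrict the measure $(1+\vartheta)N(0,1-\tau^2)$ to $[h-\vartheta,\infty)$, and add an atom of mass $\vartheta$ that makes the mean zero. Let $m(h)$ be the total mass and $\mu_h$ the normalized law. The convolved density at $c\ge h$ is at least $(1+\vartheta)\varphi(c)\Pr\big(N((1-\tau^2)c,\tau^2-\tau^4)\ge h-\vartheta\big)\ge\varphi(c)$.
\end{itemize}
All $\mu_h$ are $B$-subgaussian for some $B=B(\lambda)$. Also $\int(m-\bar\Phi)\,dh=O(H\vartheta+e^{-H^2/4})\le\lambda/40$.

Apply Theorem~\ref{thm:detect} with $s-1$, $d-1$ and $\gamma/2$. For $h\le-H$ put $P_{h,w}=N(0,I)$. For $h>-H$ put $P_{h,w}=P_{\mu_h,w}$ and divide $m(h)$ by $1-2(s-1)^{-1/4}$. The integral stays below $\lambda/20$.

Let $\psi=5\pi\epsilon$, so that $\tan\psi\le20\epsilon$, and let $w^*=(\cos\psi,\,w\sin\psi)$. A clean example is $(y(u,z),y)$, where $y$ is a uniform sign and $(u,z)$ has law $2\varphi(u)\,du\cdot\one\{w\cdot z\ge h\}N(0,I)(dz)$ with $h=-u\cot\psi$. The measure $2\varphi(u)m(h)\,du\,P_{h,w}(dz)$ dominates this law, and its mass is at most $1+(\lambda/20)\tan\psi\le1+\eta$. After normalization it is therefore a legal corrupted distribution. Define the null distribution by replacing every $P_{h,w}$ with $N(0,I)$.

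Under the null, only the first attribute is informative, so every hypothesis errs with probability at least $(1-\eta)\psi/\pi\ge4\epsilon$. Under the corrupted distribution, a hypothesis of error $\epsilon$ errs with probability at most $2\epsilon$. A successful learner thus yields a test of advantage $1/2$, using $O(1/\epsilon)$ further examples and $O(1)$ further bits.

The sequence of pairs $(u,y)$ has the same law in both cases, so we condition on it. The test can generate the examples with $h\le-H$ itself. The others occur with probability $O_\lambda(\epsilon)$. If the learner reads fewer than $s^{4-\gamma}/\epsilon$ examples, then with probability $0.99$ there are at most $(s-1)^{4-\gamma/2}$ of them. This contradicts Theorem~\ref{thm:detect}.
\end{proof}

\subsection{A natural approach and why it fails}

It is natural to split the stream among players and to bound their communication. Here a player who holds $\tO(s)$ examples can find $w$ alone. A player who holds fewer can forward a whole example, and $\tO(s)$ such messages reveal $w$. So this approach cannot pass $\tO(s^2)$ examples. The proof has to use the fact that an algorithm must forget old examples in order to store new ones.

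\subsection{Proof sketch of Theorem~\ref{thm:detect}}

View the data as a matrix with one column per attribute. We build a proxy for the likelihood ratio that has constant degree in each relevant column. It obeys the update rule of the true likelihood ratio up to an error term. The true update does not expand $\ell_1$ distances, so it suffices to bound the conditional expectation of each error term given the state.

To do so, we refine the state so that the columns are nearly independent given it. Each column then has a posterior, which on average carries about $M/d$ bits. Columns with few bits combine into an explicit Gaussian factor. Columns with fewer than about $s^2$ bits are handled by a second moment bound, and so is a single column with arbitrarily many. The approximation fails only when \emph{two} relevant columns each carry about $s^2$ bits. This has probability about $s^{-2}$. Since a column gains few bits per example, we pay for the event only once every $s^2$ examples or so. Appendices~\ref{app:const}--\ref{app:stream} give the full proof.

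\section{Conclusion and Open Questions}\label{sec:concl}

For one-pass learners, near-linear memory is compatible with attribute efficiency under i.i.d.\ malicious noise, but it raises the dependence on the sparsity from $s^2$ to $s^4$.

Three questions remain. First, our lower bound does not cover several passes over a stored sample. Second, with $kd$ bits the sampling heuristic suggests a sample complexity of $s^4/k^2$ for all $k<s$, whereas our proof needs $k$ to be a small power of $s$. Third, our algorithm is analyzed only for Gaussian instances and i.i.d.\ corruptions. We claim no matching upper bound for all log-concave distributions, or against an adversary that observes the learner.

\appendix

\section{Parameters and Standard Tools}\label{app:const}

In Appendices~\ref{app:const}--\ref{app:stream}, constants depend only on $\gamma,\tau,B$. We take $s$ large and $d\ge s^{C_0}$, with $C_0$ chosen last. \emph{Negligible} means $s^{-\omega(1)}$. Let $\beta=\gamma/30$ and $r=\lceil20/\beta\rceil$, and let $q\ge40/\gamma$ be an even constant. Set
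\begin{gather*}
k=\lfloor s^{\gamma/1000}\rfloor,\qquad R=k^2,\qquad K_0=s^{1/10},\qquad K=s^{2-4\beta},\\
\Delta=\lfloor K/\log^3s\rfloor,\qquad\rho=(1-\tau^2)^{1/4},\qquad\delta=\rho/\sqrt s.
\end{gather*}
A \emph{unit form} is a real homogeneous multilinear polynomial, of degree between $1$ and $r$, whose coefficient vector has norm one. We use three standard facts.

\begin{itemize}
\item[(F1)] Let $Y_u$ be independent random vectors of bounded dimension, whose coordinates are centered and have $L^p$ norm at most $A$, where $p\ge2$ and $A\ge1$. Let $h$ have degree at most $m$, with at most one factor from each $Y_u$ in any monomial. Then $\|h\|_p\le(CA\sqrt p)^m$ times the Euclidean norm of its coefficients. This follows by induction from the inequality $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$, valid when $\E[Y|X]=0$ \cite{Rio09}. Complex variables are split into real and imaginary parts.
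\item[(F2)] If $y$ has independent $O(1)$-subgaussian coordinates and $0\preceq Q\preceq I$, then $\E e^{c\,y^\top Qy}\le e^{\tr Q}$ for small $c$. An $O(1)$-subgaussian real variable $X$ is dominated in convex order by $CG$, with $G$ standard normal, as one sees by comparing tails. Hence there is a coupling with $\E[CG\,|\,X]=X$ \cite{Str65}.
\item[(F3)] A degree-$m$ polynomial of Gaussians satisfies $\|h\|_p\le(p-1)^{m/2}\|h\|_2$ for $p\ge2$. For $\kappa$-correlated standard Gaussian vectors, $\E f(G)f(G')\le\|f\|_{1+\kappa}^2$ \cite{OD14}.
\end{itemize}

Let $\cO$ be the rectangle $|\mathrm{Re}\,\alpha|<1+\omega$, $|\mathrm{Im}\,\alpha|<\omega$. Here $\omega$ is a small constant with $\bar\alpha:=1+2\omega<\min\{2,1/\rho\}$. The next lemma recovers $F(1)$ from Taylor coefficients at $0$, even if the Taylor series diverges at $1$.

\begin{lemma}\label{lem:sum}
There are real numbers $p_0,\dots,p_R$ with $|p_m|\le C2^m$ such that the functional $\cS[\sum_mc_m\alpha^m]=\sum_{m\le R}p_mc_m$ satisfies
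\[
|\cS F-F(1)|\le Ce^{-cR}\oint_{\partial\cO}|F(\alpha)|\,|d\alpha|
\]
for every $F$ analytic near the closure of $\cO$.
\end{lemma}
\begin{proof}
The compact set $Z=\{1/\alpha:\alpha\notin\cO\}\cup\{0\}$ has connected complement and omits $1$. By the Bernstein--Walsh theorem \cite{Wal35}, a function analytic near such a set is approximated on it within $Ce^{-cR}$ by a polynomial of degree $R$. Let $p$ approximate $1/(1-z)$; by symmetry its coefficients can be taken real. Cauchy's formula gives
\[
\cS F-F(1)=\frac1{2\pi \mathrm i}\oint F(\alpha)\Big[p(1/\alpha)-\frac1{1-1/\alpha}\Big]\frac{d\alpha}\alpha.
\]
The bound on $p_m$ holds because $Z$ contains the disc of radius $1/2$.
\end{proof}

\section{The Hard Distributions}\label{app:hard}

We first bound $\mu$. Consider the event that $|\mu|>\log s$ or that an independent coin of probability $\exp(-\log^{3/2}s)$ comes up. On this event, replace $\mu$ by its conditional mean. The new variable is $B$-subgaussian and bounded by $\log s$, and its law differs negligibly from the old one.

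Cut $\R$ into $2^{\lceil\log^2s\rceil}$ intervals of equal Gaussian measure. Let $\cA$ be the set of their centroids, and let $x_j\in\cA$ be the rounding of $z_j$. Under $N(0,I)$, the vector $x$ is uniform on $\cA^d$, with $\E[z|x]=x$ and $|x_j|=O(\log s)$. By Jensen's inequality and (F3), a unit form $P$ of degree $m$ in such entries has $\|P\|_p\le(p-1)^{m/2}$.

Write $w=s^{-1/2}\sum_{i\le s}\varsigma_ie_{j_i}$ with signs $\varsigma_i$. With $\xi$ standard normal, put
\begin{equation}\label{eq:row}
a=\mu/\rho+\mathrm i\rho\xi,\qquad \tilde\ell(\alpha)=\E_a\prod_{i\le s}(1+\alpha\delta a\,\varsigma_ix_{j_i})=\sum_l\alpha^l\tilde\ell^{(l)}.
\end{equation}
The function $\tilde\ell=\tilde\ell(1)$ is real and has mean one under $N(0,I)$. Let $\ell$ be the density of $N_w(\mu,\tau)$ relative to $N(0,I)$.

\begin{lemma}\label{lem:row}
Under $N(0,I)$, the quantity $\E\big((1-s^{-1/4})\ell-\tilde\ell\big)_+$ is negligible, and $\|\tilde\ell^{(l)}\|_2\le\rho^le^{O(\log^2s)}$.
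\end{lemma}
\begin{proof}
For an independent copy $a'$ we have $\sum_l|\E a^l|^2/l!=\E e^{a\overline{a'}}\le e^{O(\log^2s)}$, since $\rho<1$. Also $\|\tilde\ell^{(l)}\|_2^2\le\rho^{2l}|\E a^l|^2/l!$. This proves the second claim.

For the first, fix $\mu$, and let $\ell_\mu$ and $\tilde\ell_\mu$ be the two functions for this value. Both have $L^2$ norm $e^{O(\log^2s)}$, so events of probability $\exp(-s^{\Omega(1)})$ can be ignored. Put $y=s^{-1/2}\sum\varsigma_ix_{j_i}$ and $v=s^{-1}\sum x_{j_i}^2$. We may assume $|y|\le s^{0.02}$ and $|v-1|\le s^{-0.45}$. Let
\[
X(a)=e^{-\rho ay+\rho^2a^2/2}\prod_i(1+\delta a\varsigma_ix_{j_i}).
\]
Shifting the contour of the $\xi$-integral to the saddle point gives
\[
\tilde\ell_\mu=\ell_\mu(y)\;\E_\xi X(a_0+\mathrm i\rho\xi/\tau),\qquad \ell_\mu(y)=\tau^{-1}e^{y^2/2-(y-\mu)^2/(2\tau^2)},
\]
where $a_0=\mu/\rho-\rho^3(y-\mu)/\tau^2=O(s^{0.02})$. For $|\xi|\le s^{0.05}$, expanding the logarithm gives $X=1+O(s^{-0.3})$. For larger $\xi$, the inequality $|1+u|\le e^{\mathrm{Re}\,u+|u|^2/2}$ gives $|X|\le\exp(O(a_0^2+s^{-0.45}\xi^2))$, whose contribution is negligible. Hence $\tilde\ell_\mu\ge(1-s^{-1/4})\ell_\mu(y)$.

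It remains to replace $y$ by $w\cdot z$. Under $N_w(\mu,\tau)$, except with negligible probability, $|w\cdot z|\le2\log s$ and all $|z_{j_i}|\le\frac12\log s$. The rounding intervals there have negligible length, so $\ell_\mu(y)/\ell_\mu(w\cdot z)-1$ is negligible.
\end{proof}

Let $P_{\mu,w}$ have density proportional to $\max\{\tilde\ell,(1-s^{-1/4})\ell\}$, where $\ell$ now refers to the original $\mu$. It has the domination property of Theorem~\ref{thm:detect}, and its density is negligibly far from $\tilde\ell$ in $L^1$. It therefore suffices to treat the signed densities $\tilde\ell_t$ of the rows $t\le n$. They depend only on $x$. So we may assume that the algorithm reads $x\in\cA^d$ and samples $z$ given $x$ itself.

\section{The Mean-Field Estimate}\label{app:mf}

Fix $t\le n$. Let $a=(a_1,\dots,a_t)$ collect the independent variables \eqref{eq:row} of the rows. For $T\subseteq[t]$ write $a^T=\prod_{u\in T}a_u$. Given vectors $\phi_1,\dots,\phi_s$ indexed by the sets of size at most $r$, define
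\[
g_i(a)=\sum_T\phi_i(T)\,\delta^{|T|}a^T,\qquad \Phi(\alpha)=\E_a\prod_{i\le s}g_i(\alpha a).
\]
We call the indices $i$ \emph{slots}, and write $g_i^{(m)}$ and $\phi_i^{(m)}$ for the parts of degree $m$. We always have $|\phi_i(T)|\le(C\log s)^{|T|}$. Counting monomials then gives the crude bound
\begin{equation}\label{eq:crude}
|\cS[\alpha^l\Phi]|\le s^{7R}\qquad\text{for all }l\ge0.
\end{equation}

A \emph{population} is a random triple $(\nu,\Lambda,b)$, consisting of a probability measure on $\cA^t$, a \emph{level} $\Lambda\ge1$ and a \emph{mark}. Its law is invariant under reflecting $\nu$ through the origin. We require that $\E\Lambda\le k$ and that every unit form $P$ of degree $m$ satisfies
\begin{equation}\label{eq:pop}
\nu(P^2)\le\Lambda^m,\qquad|\E\nu(P)|\le1/s,\qquad\E\nu(P^2)\le1+1/s,\qquad\E\nu(P^q)\le C.
\end{equation}

Let $\cT^\circ=\{T:|T|<r\}$ and $\cT^*=\{T:|T|=r,\ t\in T\}$. A \emph{pattern} gives each slot a set of marks $\chi_i$ and a family $\cT_i\in\{\cT^\circ,\cT^*,\cT^\circ\cup\cT^*\}$. The slots draw independently from the population and use
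\[
\phi_i(T)=\one\{b_i\in\chi_i\}\,\one\{T\in\cT_i\}\,\nu_i(x^T).
\]
In particular $\|\phi_i^{(m)}\|_2^2\le\Lambda_i^m$. A slot is \emph{bounded} if $b\in\chi_i$ implies $\Lambda\le K$. We allow three kinds of slots.
\begin{itemize}
\item A \emph{regular} slot is bounded, has $\Pr(b\in\chi_i)\ge1-2k/K$, and has $\cT_i\supseteq\cT^\circ$.
\item A \emph{fixed} slot ignores the population, and its $\phi_i$ is the indicator of one set $T$.
\item At most three slots are \emph{special}, and at most one of these is not bounded. The cost of a special slot is $\Pr(b\in\chi_i)^{1-1/q}$, multiplied by $s^{-10}$ if $\cT_i=\cT^*$.
\end{itemize}
The \emph{cost} of the pattern is the product of the costs of its special slots.

\begin{proposition}\label{prop:mf}
We have $\E|\cS\Phi|\le C\cdot\mathrm{cost}+e^{-k}$, and $\E|\cS[(\alpha^l-1)\Phi]|\le\bar\alpha^le^{-k}$ for all $l\ge0$.
\end{proposition}

\subsection{A second moment bound for one slot}

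\begin{lemma}\label{lem:kernel}
Let $(a_u,a'_u)_{u\le t}$ be independent pairs of complex variables with $O(1)$-subgaussian real and imaginary parts. Suppose that $e_u=\E a_u\overline{a'_u}$ satisfies $|e_u|\le CK^{-1/2}$. Let $A$ be an event of one slot on which $\Lambda\le K$. Put $h^{l,l'}(a,a')=\E[\one_A\,g^{(l)}(a)\overline{g^{(l')}(a')}]$, where the expectation is over the slot. For $l\ge l'$,
\[
\|h^{l,l'}\|_{k^4}\le C(k^7\delta)^{l+l'}\big(\Pr(A)^{1-2/q}\;\E[\Lambda^{l'}\one_A]\big)^{1/2}.
\]
The same bound holds for $h^{l',l}$.
\end{lemma}
\begin{proof}
Substitute $a_u\overline{a'_u}=e_u+\zeta_u$ wherever a row occurs in both factors. Then $h^{l,l'}/\delta^{l+l'}$ is a sum, over $v\le l'$, of multilinear polynomials in the centered triples $(a_u,\overline{a'_u},\zeta_u)$. The $v$-th one has coefficients
\[
H_v(T_1,T_2)=\sum_{|U|=v}e^U\,\E[\one_A\,\phi(U\cup T_1)\,\phi(U\cup T_2)],\qquad|T_1|=l-v,\quad|T_2|=l'-v,
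\]
where $U$ is disjoint from $T_1\cup T_2$. By (F1), its $L^{k^4}$ norm is at most $(Ck^6)^{l+l'}\|H_v\|_F$.

Let $\|Y\|_F=1$, and put $D(U,T_2)=\sum_{T_1\cap U=\emptyset}Y(T_1,T_2)\phi(U\cup T_1)$. By Cauchy--Schwarz,
\[
|\langle H_v,Y\rangle|\le CK^{-v/2}\,\E[\Lambda^{l'}\one_A]^{1/2}\;\E\Big[\one_A\sum_{T_2,U}|D(U,T_2)|^2\Big]^{1/2}.
\]
We may take $Y$ real. Fix $T_2$ and a unit vector $(y_U)$. For a uniformly random $I\subseteq[t]$, let $P_I=\sum_{U\subseteq I}y_Ux^U$ and $Y_I=\sum_{T_1\cap I=\emptyset}Y(T_1,T_2)x^{T_1}$. On $A$,
\[
\Big|\sum_Uy_UD(U,T_2)\Big|\le2^l\,|\E_I\nu(P_IY_I)|\le2^lK^{v/2}\big(\E_I\nu(Y_I^2)\big)^{1/2}.
\]
If $l=r$, the restriction to $\cT^*$ splits the left side into two sums of this form, according to whether $t\in U$ or $t\in T_1$. Taking the supremum over $y$ bounds $\sum_U|D(U,T_2)|^2$. By H\"older's inequality and \eqref{eq:pop}, $\E[\one_A\nu(Y_I^2)]\le C\Pr(A)^{1-2/q}\|Y(\cdot,T_2)\|_2^2$. Summing over $T_2$, the powers of $K$ cancel and the lemma follows.
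\end{proof}

\subsection{Proof of Proposition~\ref{prop:mf}}

Consider any complex random vector with independent coordinates whose real and imaginary parts are $O(1)$-subgaussian. For a homogeneous polynomial $h$ of degree $m\le R$ in this vector, put $\gr h=\|h\|_{k^4/m}$. This norm is submultiplicative by H\"older's inequality. By (F1), a unit form of degree $m$ has norm at most $(Ck^4)^m$.

\step{Step 1: light slots.}
Call a regular slot \emph{light} if $b_i\in\chi_i$ and $\Lambda_i\le K_0$. It fails to be light with probability $p'_i\le2k/K_0$. Condition on the set $\cE$ of regular slots that are not light. With sums over the light slots, define
\[
v=\delta\sum\phi_i^{(1)},\qquad Q=\delta^2\sum\phi_i^{(1)}\phi_i^{(1)\top},\qquad\Xi=\delta^2\sum\phi_i^{(2)}.
\]
By \eqref{eq:pop}, $\E Q\preceq(\rho^2+o(1))I$ and $\E\tr Q\le k$. By \eqref{eq:pop} and Cauchy--Schwarz, $\|\E\Xi\|_2\le C\sqrt{k/K_0}$. The summands of $Q$ and $\Xi$ are independent and have Euclidean norm at most $K_0/s$. By the bounded differences inequality, except with probability $\exp(-cs^{0.6})$,
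\begin{equation}\label{eq:good}
\|Q\|\le\rho,\qquad\tr Q\le2k,\qquad\|\Xi\|_2\le s^{-1/30}.
\end{equation}
By \eqref{eq:crude}, the exceptional event contributes at most $e^{-2k}$. We now fix the light draws up to reflection and assume \eqref{eq:good}. The reflections are independent uniform signs. They leave $Q$ and $\Xi$ unchanged, and $\E_\pm e^{u\cdot v}\le e^{u^\top Qu/2}$ for real $u$.

\step{Step 2: an analytic substitute.}
As formal power series in $\alpha$,
\[
\prod_{\text{light}}g_i(\alpha a)=W_\alpha\exp\Big(\sum_{m\ge2}\alpha^mu_m(a)\Big),\qquad W_\alpha=e^{\alpha\,a\cdot v-\alpha^2a^\top Qa/2},
\]
where $u_2=\sum_T\Xi(T)a^T$. For a light slot, $\gr{g_i^{(m)}}\le(Ck^4\delta\sqrt{K_0})^m\le s^{-0.44m}$. Expanding the logarithms gives $\gr{u_m}\le s(2s^{-0.44})^m$ for $m\ge3$. Together with \eqref{eq:good}, this gives $\gr{u_m}\le s^{-m/100}$ for $2\le m\le R$.

Let $D(\alpha a)$ be the product of the exponential series with the fixed slots, truncated at degree $R$. Its degree-$m$ part has graded norm at most $(2s^{-1/100})^m$, so $\|D\|_{k^2}\le2$ for $|\alpha|\le2$. Let $X(\alpha a)$ be $\prod_{i\in\cE}g_i(\alpha a)$, also truncated at degree $R$. Define
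\[
F(\alpha)=\E_a\Big[W_\alpha\,D(\alpha a)\,X(\alpha a)\prod_{\text{special}}g_i(\alpha a)\Big].
\]
Write $\alpha a=y_1+\mathrm iy_2$. Then
\[
\E_\pm|W_\alpha|^{p}\le\exp\Big(\tfrac{p(p-1)}2\,y_1^\top Qy_1+\tfrac p2\,y_2^\top Qy_2\Big).
\]
Fix small constants $p-1$ and $\omega$. Since $\rho<1$, near the closure of $\cO$ the exponent is at most $\frac12\xi^\top Q\xi+c\,\mu^\top Q\mu$, with $c$ as small as we wish. By \eqref{eq:good} and (F2),
\begin{equation}\label{eq:contour}
\E_\pm\E_a|W_\alpha|^{p}\le e^{Ck}.
\end{equation}
So $F$ is analytic there, and it has the same Taylor coefficients as $\Phi$ up to degree $R$.

\step{Step 3: a positive weight at $\alpha=1$.}
We cannot afford the loss $e^{Ck}$ at $\alpha=1$. Let $\tau_1=\sqrt{1-\rho^2}$, let $\xi'$ be an independent standard normal vector, and put
\[
y=\mu/\rho+\tau_1\xi',\qquad\tilde a=\mu/\rho-(\rho^2/\tau_1)\xi'+\mathrm i(\rho/\tau_1)\xi,\qquad\tilde W=\frac{dN(v,I-Q)}{dN(0,I)}(y).
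\]
We claim that $\E[W_1h(a)]=\E[\tilde Wh(\tilde a)]$ for every polynomial $h$. Fix $\mu$ and let $L=dN(\mu/\rho,\tau_1^2I)/dN(0,I)$. For $h(a)=e^{u\cdot a}$, the left side is $\E_{y'\sim N(v,I-Q)}L(y'+u)$. So is the right side, because $\E_\xi e^{u\cdot\tilde a}=L(y+u)/L(y)$. Differentiating in $u$ proves the claim.

Taking $h=1$ gives $\E_\pm\|\tilde W\|_1=\E_a\prod_{\text{light}}\cosh(z_i)e^{-z_i^2/2}$, where $z_i=\delta\,a\cdot\phi_i^{(1)}$. If all $|z_i|\le s^{-1/4}$, each factor is $1+O(1/s)$. The complementary event has probability $\exp(-cs^{0.4})$, and it contributes $o(1)$ by \eqref{eq:contour} and H\"older's inequality. Hence $\E_\pm\|\tilde W\|_1\le C$.

Next, $\frac12(y-v)^\top(I-Q)^{-1}(y-v)\ge y\cdot(y-v)-\frac12y^\top(I-Q)y$. This gives $\tilde W\le e^{Ck}e^{y\cdot v-y^\top Qy/2}$, so $\E_\pm\|\tilde W\|_p^p\le e^{Ck}$ by (F2). Interpolating between $L^1$ and $L^p$ puts an exponent $O(1/k)$ on the latter norm, and therefore $\E_\pm\|\tilde W\|_{1+2/k}\le C$.

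We have thus written $F(\alpha)=\E[W\,X\prod_{\text{special}}g_i]$, where the polynomials are evaluated at $\tilde a$ if $\alpha=1$ and at $\alpha a$ if $\alpha\in\partial\cO$. The weight $W$ is $\tilde WD$ or $W_\alpha D$. It involves only light and fixed slots, and
\begin{equation}\label{eq:weights}
\E_\pm\|W\|_{1+1/k}\le C\quad(\alpha=1),\qquad\E_\pm\|W\|_{1+1/k}\le e^{Ck}\quad(\alpha\in\partial\cO).
\end{equation}

\step{Step 4: the remaining slots.}
In this step, $a$ denotes whichever of $a,\tilde a$ is in use, and $Z=(\mu,\xi,\xi')$. In each row, the real and imaginary parts of $a_u$ are independent. By (F2), we can attach independently to each row a variable $G_u$, with independent standard normal real and imaginary parts, such that $\E[CG_u|Z]=a_u$. Let $G'$ be a $\kappa$-correlated copy of $G$, where $\kappa=K^{-1/2}$. Draw $Z'$ given $G'$ from the same conditional law as $Z$ given $G$. The resulting pair $(a,a')$ satisfies the hypothesis of Lemma~\ref{lem:kernel}. Bessel's inequality for $\E[Y|G]$ gives, for every $Y\in L^2$,
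\begin{equation}\label{eq:bessel}
\sum_{|T|=m}|\E[Ya^T]|^2\le(C/\kappa)^m\,\E\big[Y(Z)\overline{Y(Z')}\big].
\end{equation}
By (F3) and approximation, this extends to $Y\in L^{1+\kappa}$.

Let $Y=WX\prod g_i$, with the product over the bounded special slots. Suppose that there is an unbounded special slot $*$. Averaging over it, H\"older's inequality and \eqref{eq:pop} give
\[
\E_*|\E[Yg_*]|\le C\Pr(b\in\chi_*)^{1-1/q}\sum_m(2\delta)^m\Big(\sum_{|T|=m}|\E[Ya^T]|^2\Big)^{1/2},
\]
where $m$ ranges over the degrees in $\cT_*$. We have $\delta^2/\kappa\le s^{-2\beta}$. By \eqref{eq:bessel}, the right side is at most $C\cdot\mathrm{cost}(*)\cdot\E[Y(Z)\overline{Y(Z')}]^{1/2}$. If there is no such slot, use \eqref{eq:bessel} with $m=0$.

Let $\pi_i=\Pr(b\in\chi_i)$ for the bounded special slots. Since $Y=0$ unless all these events occur, Cauchy--Schwarz bounds the average of $\E[Y(Z)\overline{Y(Z')}]^{1/2}$ over these slots and $\cE$ by
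\begin{equation}\label{eq:cs}
\Big(\prod_i\pi_i\Big)^{1/2}\,\|W(Z)W(Z')\|_{1+1/(3k)}^{1/2}\,\|\mathcal K\|_{3k+1}^{1/2}.
\end{equation}
Here $\mathcal K(a,a')$ is the slot average of $(X\prod g_i)(\alpha a)\overline{(X\prod g_i)(\alpha a')}$. By (F3), the middle factor is at most $\|W\|_{1+1/k}$. The kernel $\mathcal K$ is a sum of products of the functions $h^{l,l'}$ of Lemma~\ref{lem:kernel}, each product having at most $2R+3$ nonconstant factors. So we may use their $L^{k^4}$ norms. Note that $2k^7\delta K^{1/4}\le s^{-\beta/2}$.

For a bounded special slot, take $A=\{b\in\chi_i\}$. Then
\[
2^{l+l'}\|h^{l,l'}\|_{k^4}\le C\pi_i^{1-1/q}s^{-\beta(l+l')/2}.
\]
Since $\beta r/2\ge10$, this slot contributes at most $C$ times its cost to \eqref{eq:cs}.

For $i\in\cE$, take $A=\{b\in\chi_i,\Lambda>K_0\}$; conditioning divides $h^{l,l'}$ by $p'_i$. We have $h^{0,0}\le p'_i$, and $h^{1,0}=h^{0,1}=0$ by symmetry. Also $\E[\Lambda^{l'}\one_A]\le kK^{\max\{l'-1,0\}}$. Hence, for $l+l'\ge2$,
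\[
s\,2^{l+l'}\|h^{l,l'}\|_{k^4}\le Ck^{15}(k/K_0)^{1/4}s^{-\beta(l+l'-2)/2}=o(1).
\]
These slots therefore contribute at most $\prod_{i\in\cE}(1+1/(sp'_i))$ to $\|\mathcal K\|_{3k+1}$. The mean of this product over $\cE$ is at most $(1+1/s)^s\le e$.

\step{Putting together.}
By Step~4 and \eqref{eq:weights}, on the event \eqref{eq:good} we have $\E|F(1)|\le C\cdot\mathrm{cost}$, and $\E|F(\alpha)|\le e^{Ck}$ on $\partial\cO$. Apply Lemma~\ref{lem:sum} to $F$ and to $(\alpha^l-1)F$, which vanishes at $1$. Since $R=k^2$, both claims follow. \qed

\section{Analysis of a Streaming Algorithm}\label{app:stream}

All probabilities in this appendix refer to the null process, in which the rows are uniform on $\cA^d$. At time $t$, let $x^j\in\cA^t$ be the $j$-th column.

\subsection{Refining the state}

We define a refined state $\Sigma_t$, which determines $\sigma_t$, together with flags $b^t_j\in\{0,1\}$. The state $\Sigma_0$ is trivial. The \emph{checkpoints} are the multiples of $\Delta$. Let $t_0$ be the last checkpoint strictly before $t$. Set $b_j^t=1$ if the realized first $t_0$ entries of column $j$ have probability more than $e^{K/\log s}|\cA|^{-t_0}$ given $\Sigma_{t_0}$.

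An \emph{atom} at time $t$ is a value of the triple $(\Sigma_{t-1},\text{row }t,\sigma_t)$. For a union of atoms $E$, let
\[
\Psi(E)=\sum_j\KL\big(\operatorname{law}(x^j,b_j^t\mid E)\,\|\,\text{uniform}\big).
\]
The columns are independent, so $0\le\Psi(E)\le\log(1/\Pr E)+d$. For each value of $\sigma_t$, partition its atoms greedily: among the remaining atoms, choose a union $E$ that maximizes $\Psi(E)-2\log(1/\Pr E)$, and remove it. Let $\Sigma_t$ be the resulting \emph{cell}.

Given an atom, the past has the same law as given $\Sigma_{t-1}$. By induction from the last checkpoint, for $b=b^t$ and for $b=b^{t+1}$,
\begin{equation}\label{eq:unflagged}
\Pr(x^j=x,\ b_j=0\mid\Sigma_t)\le e^{K/\log s}|\cA|^{\Delta-t}=e^{O(K/\log s)}|\cA|^{-t}.
\end{equation}

\begin{lemma}\label{lem:refine}
With probability at least $1-e^{-d}$, the cell $\Sigma_t$ has probability at least $e^{-2M-3d}$. Moreover, let $E$ be any cell and let $\psi_j$ be functions with values in $[-1,1]$. Conditionally on $E$, the variable $\frac1d\sum_j\psi_j(x^j,b^t_j)$ is within $Ct\sqrt{p/d}$ of its mean in $L^p$, for every $p\ge1$.
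\end{lemma}
\begin{proof}
While the remaining atoms have mass at least $e^{-M-d}$, comparison with their union gives $\log(1/\Pr E)\le2(M+d)+d$. The later cells have total mass at most $2^Me^{-M-d}$.

Let $E'\subset E$ be a union of atoms with $\Pr(E'|E)=\pi$. Maximality gives $\Psi(E')-\Psi(E)\le2\log(1/\pi)$, and similarly for $E\setminus E'$. Averaging the two inequalities bounds $\sum_jI(x^j,b_j^t;\one_{E'}\mid E)$ by twice the binary entropy of $\pi$. Therefore
\[
\sum_j\KL\big(\operatorname{law}(x^j,b_j^t|E')\,\|\,\operatorname{law}(x^j,b_j^t|E)\big)\le2\log(e/\pi).
\]
By Pinsker's inequality, conditioning on $E'$ moves the mean of our variable by at most $2\sqrt{\log(e/\pi)/d}$. So its conditional mean given the atom exceeds its mean given $E$ by $u$ with probability at most $e^{1-du^2/4}$, and likewise from below. This difference has $L^p$ norm at most $C\sqrt{p/d}$. Given the atom, each $\psi_j$ is a function of the earlier entries of column $j$ and of $b_j^{t-1}$. Induction on $t$ finishes the proof.
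\end{proof}

Let $\cG$ be the event that, at all times,
\begin{enumerate}
\item the cell has probability at least $e^{-2M-3d}$;
\item every monomial of degree at most $qr$ in the entries of a column has an average over the columns within $d^{-1/5}$ of its expectation;
\item at most a $k/(2K)$ fraction of the columns is flagged.
\end{enumerate}
For a cell as in item 1, the column posteriors have average divergence at most $2M/d+3$ from uniform. The expected flagged fraction is then at most $(2M/d+4)(\log s)/K\le k/(4K)$. Lemma~\ref{lem:refine} and Hoeffding's inequality give $\Pr(\cG^c)\le e^{-\sqrt d}$. Call a cell \emph{good} if $\cG$ fails with conditional probability at most $e^{-\sqrt d/2}$. The other cells have total mass at most $e^{-\sqrt d/2}$, so by \eqref{eq:crude} they can be ignored below.

\subsection{Reduction to a population}

Let $S=(j_i,\varsigma_i)_{i\le s}$ consist of independent uniform columns and signs. Call $S$ \emph{proper} if the $j_i$ are distinct. At time $t$, the mark of column $j$ is $(b_j^t,b_j^{t+1})$. Given a pattern, let $\Phi^S$ be the polynomial $\Phi$ built from the actual data:
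\[
\phi_i(T)=\one\{\text{mark of }j_i\in\chi_i\}\,\one\{T\in\cT_i\}\,(\varsigma_ix^{j_i})^T.
\]

A good cell $E$ defines a population as follows. Draw a uniform column $j$ and a sign $\varsigma$. Given $E$, draw $x^j$ and its mark $b$, and put $u=\lceil\log_+(|\cA|^t\Pr(x^j,b\mid E))\rceil$. Let $\pi=\Pr(b,u\mid E)$ for this column. Let $\nu$ be the law of $\varsigma x^j$ given $(E,b,u)$, and let $\Lambda=6(2+u+\log(1/\pi))$. If $\pi<e^{-s}$, use instead the uniform measure and $\Lambda=12$. Since $u\le s^5$, this exception has negligible probability for every $j$.

The density of $\nu$ is at most $e^{\Lambda/6}$. So $\nu(P^2)\le e\|P\|_{\Lambda/3}^2\le\Lambda^m$ for a unit form $P$ of degree $m$. Also $\E\Lambda=O(M/d+\log s)\le k$. The rest of \eqref{eq:pop} follows from item 2 of $\cG$. By \eqref{eq:unflagged}, $\Lambda\le K$ whenever either flag is zero. Each flag equals one with probability at most $k/K$.

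\begin{lemma}\label{lem:static}
For a good cell $E$ and a pattern allowed for its population,
\begin{align*}
\E_S\big|\E[\cS\Phi^S\mid E]\big|&\le C\cdot\mathrm{cost}+s^{-20},\\
\E_S\big|\E[\cS[(\alpha^l-1)\Phi^S]\mid E]\big|&\le2\bar\alpha^le^{-k}.
\end{align*}
Improper $S$ contribute at most $s^{-20}$ to the first expectation.
\end{lemma}
\begin{proof}
Write $\phi_i=\bar\phi_i+\phi'_i$, where $\bar\phi_i$ is the mean of the population vector given $(j_i,\varsigma_i)$. Expand $\Phi^S$ multilinearly. A term is specified by a set $A$ of slots and sets $(T_i)_{i\in A}$. Its conditional expectation is
\[
\E\Big[\prod_{i\in A}\phi'_i(T_i)\,\Big|\,E\Big]\cdot\Phi^{A},
\]
where $\Phi^A$ has fixed slots $T_i$ on $A$ and uses $\bar\phi_i$ elsewhere. The two factors depend on disjoint slots of $S$. By Jensen's inequality, Proposition~\ref{prop:mf} applies to $\Phi^A$.

The mean square of the first factor is $\E\prod_{i\in A}O_i$. Here $O_i$ is the average, over the columns, of the product of the values of $\phi'_i(T_i)$ in two independent draws of the process given $E$. Given $E$, the mark of column $j$ is a function of $(x^j,b^t_j)$. Fixing one draw and applying Lemma~\ref{lem:refine} to the other, we find that $\|O_i\|_s$ is at most $(\log s)^{O(1)}n\sqrt{s/d}$ plus a negligible amount. For large $C_0$, the first factor therefore has mean modulus at most $s^{-(4r+23)|A|}$. There are at most $s^{4r}$ sets $T$, so these bounds sum to at most $s^{-21}$ over all terms with $A\ne\emptyset$. Both inequalities follow.

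It remains to bound the term $A=\emptyset$ on the event $j_i=j_{i'}$. Expanding these two slots into fixed slots bounds it by $s^{O(r)}/d$. A union bound over the pairs finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:detect}}

Let $\Phi_t$ be $\Phi^S$ at time $t$, with all families equal to $\cT^\circ$ and no restriction on the marks. Let $N_t=\sum_ib^t_{j_i}$. Define a signed measure on memory states by
\[
\pi_t^S(\sigma)=\E\big[\cS\Phi_t\cdot\one\{N_{t+1}\le1\}\cdot\one\{\sigma_t=\sigma\}\big].
\]
For proper $S$, let $\mathsf K_t^S$ be the transition kernel of the algorithm when row $t$ has signed density $\tilde\ell_t$. By Lemma~\ref{lem:row}, its $\ell_1$ operator norm exceeds one by a negligible amount. Since $N_t$ is determined before row $t$,
\[
(\mathsf K_t^S\pi_{t-1}^S)(\sigma)=\E\big[\cS\Phi_{t-1}\cdot\tilde\ell_t(1)\cdot\one\{N_t\le1\}\cdot\one\{\sigma_t=\sigma\}\big].
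\]
We turn this measure into $\pi^S_t$ in three steps. Each error is an $\ell_1$ norm, averaged over proper $S$. The event $N_t\le1$ is a disjoint union of $s+1$ patterns, according to which slot is flagged, if any. The flagged slot is special.

\step{Step 1.}
Replace $\cS\Phi_{t-1}\cdot\tilde\ell_t(1)$ by $\cS[\Phi_{t-1}(\alpha)\tilde\ell_t(\alpha)]$. The difference is $\sum_l\tilde\ell_t^{(l)}\,\cS[(\alpha^l-1)\Phi_{t-1}]$. Condition on the atom, and apply Lemma~\ref{lem:row} and, at time $t-1$, Lemma~\ref{lem:static}. The error is at most $e^{O(\log^2s)}e^{-k}\sum_l(\rho\bar\alpha)^l$, which is negligible.

\step{Step 2.}
The product $\Phi_{t-1}(\alpha)\tilde\ell_t(\alpha)$ is exactly $\Phi^S$ at time $t$ with all families equal to $\cT^\circ\cup\cT^*$. Change the families to $\cT^\circ$ one slot at a time. Each difference has a special slot with family $\cT^*$. Conditioning on $\Sigma_t$, the error is $O(s^2\cdot s^{-10})$.

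\step{Step 3.}
If $t$ is a checkpoint, we must also change the flags. We have
\[
\one\{N_t\le1\}-\one\{N_{t+1}\le1\}=\one\{N_t\le1,\,N_{t+1}\ge2\}-\one\{N_{t+1}\le1,\,N_t\ge2\}.
\]
Split the first event on the right by the first two slots with a new flag, and by the slot with an old flag, if any. These slots are special, and only the one with the old flag can be unbounded. All other slots are regular. With $\pi=(k/K)^{1-1/q}$, the costs sum to $O(s^2\pi^2+s^3\pi^3)=O(s^2\pi^2)$. The second event is symmetric. Over all checkpoints, the error is at most
\[
C\,\frac n\Delta\,\big(s^2\pi^2+s^{-17}\big)\le Ck^2(\log s)^3\,s^{-\gamma+12\beta+4/q}=o(1).
\]

\step{Putting together.}
At time $0$ we have $\cS\Phi_0=1+O(e^{-cR})$. Summing the errors over $t\le n$ shows that $\pi_n^S$ is within $o(1)$ of the true law of $\sigma_n$ given $S$, on average over proper $S$. Improper $S$ have probability $o(1)$, and by Lemma~\ref{lem:static} they contribute $o(1)$ to $\E_S\pi^S_n$. It remains to compare $\E_S\pi_n^S$ with the null law of $\sigma_n$.

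Fix an outcome in $\cG$. The slots are independent, so
\[
\E_S\big[\cS\Phi_n\cdot\one\{N_{n+1}\le1\}\big]=\cS\,\E_a\big[\hat g_0(\alpha a)^s+s\,\hat g_1(\alpha a)\,\hat g_0(\alpha a)^{s-1}\big].
\]
Here $\hat g_b$ is built from the average of $\one\{b^{n+1}_j=b\}(\varsigma x^j)^T$ over $j$ and $\varsigma$. The constant terms of $\hat g_0$ and $\hat g_1$ are $1-\hat\pi$ and $\hat\pi$, where $\hat\pi\le k/K$. Their odd parts vanish. By item 2 of $\cG$ and Cauchy--Schwarz, the averaged vectors of each degree $m\ge2$ have norm at most $\sqrt{2\hat\pi}+1/s\le s^{-1/2}$. Hence $\sum_{m\ge1}2^m\gr{\hat g_b^{(m)}}\le s^{-1.4}$. Since $|p_m|\le C2^m$, the displayed quantity is $1+O(s^{-0.4})$. Outcomes outside $\cG$ contribute negligibly by \eqref{eq:crude}. So $\E_S\pi_n^S$ is within $o(1)$ of the null law. \qed

\section{Performance Guarantee of Algorithm~\ref{alg}}\label{app:alg}

Assume $s\ge2$ and $\eta\le\eta_0$. We choose the logarithmic factors so that each estimate and each sampling claim below fails with probability at most $(\epsilon/d)^{C}$, and we condition on their success. Let $m=\sqrt{2/\pi}\,w^*$.

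\subsection{Analysis of the filters}

Even functions of a clean $\zeta$ are distributed as under $N(0,I)$. So a unit combination $p$ of features has $\E|p|\le2$ on clean examples. Every filter that is applied has $\Theta(p)\ge5$. It removes total mass at least $5/L$, of which at most $2/L$ is clean. Hence there are $\tO(s)$ filters, and the clean mass removed, including the initial truncation, is at most $2\eta_0$. Applying Cauchy--Schwarz to the removed clean part and to the remaining corrupted part gives, for every unit vector $v$,
\begin{equation}\label{eq:cert}
\big|\E[\mathsf q\,v\cdot\zeta]-v\cdot m\big|\le C\sqrt{\eta_0}\,\big(1+\E[\mathsf q\,(v\cdot\zeta)^2]\big)^{1/2}.
\end{equation}

\subsection{Analysis of memory and sample size}

The weight does not change during Steps 2--4. Let $G(\theta)$ be the graph of pairs with $|\Theta|\ge\theta$. If $G(1/(4s))$ had a matching of size $V$, the last random set of Step 1 would have contained $1600s^2$ of its edges, and a filter would have been applied. So this graph has a vertex cover of size $2V$.

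Step 2 adds only vertices of this cover. It adds every vertex of degree at least $8Vs^2$ in $G(1/(2s))$. Thus at most $16V^2s^2$ edges of $G(1/(2s))$ avoid $J_0$. Steps 3 and 4 report only such edges, so $|J|=\tO(s^{14})$.

Single features need one counter each. A test of pairs at scale $\theta$ stores $\tO(\theta^{-2})$ examples on $\tO(\theta^2d+s^{14})$ attributes. The memory is therefore $\tO(d+s^{16})$. There are $\tO(s^2)$ tests of $\tO(s^2)$ examples each.

\subsection{Analysis of the search}

Let $A$ be the matrix on $\operatorname{supp}(w^*)\setminus J_0$ with entries $|\Theta(\zeta_i\zeta_j)|$ on the edges of $G(1/s)$, and zero elsewhere. Outside $J_0$ we have $\E[\mathsf q\zeta_j^2]\le2$, so all entries are at most $2$. Let $h=\lceil\log_2s\rceil$. Call $j$ \emph{rich} if the restriction of $A$ to the ball of radius $h$ around $j$, in the graph of $A$, has Frobenius norm at least $1$.

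Every rich $j$ enters $J$. To see this, give each edge $e$ of its ball a scale $\theta\in[A_e/4,A_e]$ from Step 3. Some scale has $N$ edges with $N\theta^2\ge c/\log s$. The degrees are at most $s$. By the second moment method, a random set of rate $\theta^2$ contains one of these edges with probability at least
\[
c\min\{N\theta^4,\ N\theta^2/s,\ 1\}\ge c'/(s^2\log s).
\]
So Step 3 finds one, and Step 4 reaches $j$ from it.

Let $U=\operatorname{supp}(w^*)\setminus J$. If $\|A_U\|>2$, then $\tr A_U^{2h}\ge s$, so $(A^{2h})_{jj}\ge1$ for some $j\in U$. Closed walks of length $2h$ from $j$ stay in its ball. Hence $j$ is rich, a contradiction. Adding the diagonal, the entries below $1/s$, and $A_U$, we get $\E[\mathsf q(v\cdot\zeta)^2]\le5$ for all unit $v$ supported on $U$. On $U$ we also have $|\Theta(\zeta_j)|\le\eta_0/s$. By \eqref{eq:cert}, $\|m_U\|_2=O(\sqrt{\eta_0})$.

After Step 5, $\E[\mathsf q(v\cdot\zeta)^2]=O(1)$ for all $2s$-sparse unit $v$ supported on $J$. By \eqref{eq:cert}, $\hat m-m_J$ has norm $O(\sqrt{\eta_0})$ on every set of $2s$ coordinates. Hence $\|\mathcal H_s(\hat m)-m_J\|_2=O(\sqrt{\eta_0})$, and the output is within $O(\sqrt{\eta_0})$ of $w^*$.

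\subsection{Proof of Theorem~\ref{thm:upper}}

One run gives an $s$-sparse unit vector $u$ with $\|u-w^*\|_2\le b:=1/2$. We halve $b$ repeatedly, following \cite{DKS18}. Accept an example with probability $\exp(-(u\cdot x)^2(b^{-2}-1)/2)$, and divide its component along $u$ by $b$. A clean example is accepted with probability $b$. It is then standard Gaussian, and is labeled by the $2s$-sparse vector $w'=b(u\cdot w^*)u+w^*_\perp$, where $\perp$ denotes projection orthogonal to $u$. The accepted examples are i.i.d., with noise rate at most $2\eta/b\le\eta_0$.

Run Algorithm~\ref{alg} on them with sparsity $2s$. It returns $v$ within $O(\sqrt{\eta_0})$ of $w'/\|w'\|_2$. Since $\|w^*_\perp\|_2\le b$ and $u\cdot w^*\ge7/8$, the vector $u+b\,v_\perp/(v\cdot u)$ is within $O(b\sqrt{\eta_0})$ of $w^*/(u\cdot w^*)$. Hard thresholding and normalization give an $s$-sparse unit vector within $b/2$ of $w^*$. This phase reads $\tO(s^4/b)$ examples. We stop when $b\le\epsilon$. The error is then at most $\epsilon$, and the total number of examples is $\tO(s^4/\epsilon)$. \qed

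\end{document}
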